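# Aperiodic bases and chaos in $l_1$-norm minimisation problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discrete-time $l_1$-norm minimisation under a convolution constraint. Hill solved this problem for special initial states by repeating one basis periodically. We extend his theorem to finite families of bases, concatenated in an order that need not be periodic. For every order $l\ge2$ this solves the problem for an open set of plants, on a cone of initial states with non-empty interior. The optimal solution there is unique, and for almost every state in the cone its $Z$-transform is not rational. For an open set of second-order plants we find the solution from every initial state and prove that the direction of the optimal state evolves chaotically. Plants of order $l$ for which no non-zero initial state has a rational optimal solution exist if and only if $l$ is even.

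*Keywords:* $l_1$-norm minimisation; Duality; Convolution constraints; Non-rational solutions; Chaos

## 1. Introduction

Consider a scalar, linear, time-invariant plant of order $l$, to be brought to rest from a given state with the least possible sum of the one norms of its input and output. The optimal signals depend nonlinearly on the state, and little is known about their long-term behaviour.

Hill [5, Theorem 6] solved the problem for dual-periodic initial states. For these states a single basis, called invariant, is repeated for ever, and the optimal signals have rational $Z$-transforms. The same paper records the conjecture that optimal signals are always rational, and notes that nothing general is known about the number of dual-periodic states. In [4] Hill conjectured that optimal solutions may evolve chaotically.

We replace the single basis by a finite family, and let the current state select the next basis. Theorem 5 shows that, under an invariance condition, every bounded concatenation is optimal. It contains Hill's theorem as the case of one basis and one ray. Theorem 6 applies it to an open set of plants of each order $l\ge2$. These plants have exponentially many invariant bases, yet almost every state in a full-dimensional cone has a unique, non-rational optimal solution. Theorem 8 solves an open set of second-order plants for all initial states and shows that their optimal dynamics is chaotic. So the rationality conjecture is false and the chaos conjecture is true. Finally, Theorem 9 determines the orders in which rationality can fail for all non-zero initial states at once.

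The duality theory goes back to Dahleh and Pearson [3]. Problems with rational solutions were found by Staffans [10], and exact solutions are pursued further in [6]. Nishimura and Yano [9] showed that an expanding unimodal map can be the optimal policy of a discounted linear program from growth theory. That is the closest precedent we know for Theorem 8. The present problem has neither a discount factor nor inequality constraints at our disposal. The use of an irrational rotation number in Theorem 9 is in the spirit of the counterexample of Bousch and Mairesse [2] to the finiteness conjecture for matrix products.

## 2. Formulation

### 2.1. Terminology

The $Z$-transform of $y=(y_k)_{k\ge1}$ is $\hat y(z)=\sum_k y_kz^{k-1}$. The sequence is *rational* if $\hat y$ is a rational function. Its *support* is $\{k:y_k\neq0\}$. We write med for the median.

A *plant of order* $l\ge1$ is a pair of coprime real polynomials $\hat n=\sum_{j=0}^ln_jz^j$ and $\hat d=\sum_{j=0}^ld_jz^j$, without zeros on the unit circle, such that $(n_l,d_l)\ne(0,0)$. Plants form an open dense subset of the coefficient space.

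### 2.2. Problem description

Given a real polynomial $\hat b$ of degree less than $l$, the problem is
$$
\mathcal P(b):\qquad \min_{y,x\in l_1}\ \|y\|_1+\|x\|_1\quad\text{s.t.}\quad \hat d\hat y+\hat n\hat x=\hat b. \tag{1}
$$
The minimum is attained [5].

### 2.3. State-space form

We use the standard parametrisation of the constraint by one sequence $q=(q_k)_{k\ge1-l}$:
$$
y_k=\sum_{j=0}^ln_jq_{k-j},\qquad x_k=-\sum_{j=0}^ld_jq_{k-j}\qquad(k\ge1). \tag{2}
$$
The *state* at time $k$ is $s_k=(q_{k-l+1},\dots,q_k)$.

**Proposition 1.** *There is an invertible matrix $E$ such that (2) is a bijection from the sequences $q$ with $s_0=s$ to the formal solutions of the constraint in (1) with $b=Es$. The sequence $q$ is summable, or rational, if and only if both $y$ and $x$ are.*

**Proof.** When (2) is substituted in $\hat d\hat y+\hat n\hat x$, all terms in $q_1,q_2,\dots$ cancel, as do all terms of degree at least $l$. This defines $E$.

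Suppose $Es=0$, and take $q_k=0$ for $k\ge1$. Then $\hat y,\hat x$ have degree less than $l$, so coprimeness gives $y=x=0$. If $q_i$ were the last non-zero entry of $s$, we would have $(y_{i+l},x_{i+l})=(n_l,-d_l)q_i\ne0$. Hence $s=0$.

By subtracting a solution of finite length, we reduce the remaining claims to $s=0$. Choose polynomials with $\hat u_1\hat n+\hat u_2\hat d=1$. Then $\hat q=\hat u_1\hat y-\hat u_2\hat x$ inverts (2). $\square$

We shall specify initial conditions by $s$. The optimal cost $V(s)$ is a norm on $\mathbb R^l$, and
$$
V(s_{k-1})=\min_{q_k}\{|y_k|+|x_k|+V(s_k)\}. \tag{3}
$$
A sequence is optimal if and only if it attains this minimum at every step. For sufficiency, sum (3) to see that all partial costs are at most $V(s_0)$.

When $n_0d_0\ne0$, put $\alpha_j=-n_j/n_0$, $\beta_j=-d_j/d_0$ and
$$
\alpha(s_{k-1})=\sum_{j=1}^l\alpha_jq_{k-j},\qquad \beta(s_{k-1})=\sum_{j=1}^l\beta_jq_{k-j}.
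$$
Then $y_k=n_0(q_k-\alpha(s_{k-1}))$ and $x_k=-d_0(q_k-\beta(s_{k-1}))$.

## 3. Duality

A pair $(y^*,x^*)$ is *dual feasible* if all its entries lie in $[-1,1]$ and
$$
\sum_{j=0}^l\big(n_jy^*_{k+j}-d_jx^*_{k+j}\big)=0\qquad(k\ge1). \tag{4}
$$
It is *aligned* with $(y,x)$ if $y_ky_k^*=|y_k|$ and $x_kx_k^*=|x_k|$ for all $k$. Substituting (2) and using (4) gives, for $N\ge l$,
$$
\sum_{k=1}^N(y_ky_k^*+x_kx_k^*)=\phi_0(s_0)-\phi_N(s_N). \tag{5}
$$
Here the $\phi_k$ are linear functionals determined by $(y^*,x^*)$ and bounded uniformly in $k$. The dual problem is to maximise $\phi_0(s)$.

**Proposition 2.** *The dual maximum is attained and equals $V(s)$. A primal and a dual feasible solution are both optimal if and only if they are aligned. Moreover, if $q$ is bounded and $(y,x)$ is aligned with a dual feasible pair, then $q$ is summable and optimal.*

**Proof.** The first two statements are minimum-norm duality; see [3] and [5, Proposition 1]. For the third, (5) bounds the partial sums of $|y_k|+|x_k|$. $\square$

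The periodic problem $\mathcal P_{\rm per}(b;p)$ of [5] minimises the same cost over $y,x\in\mathbb R^p$, with the constraint imposed modulo $z^p-1$. A feasible solution of it is optimal if and only if it is aligned with one period of a $p$-periodic dual feasible pair [5, Proposition 3].

## 4. Families of bases and induced dynamics

### 4.1. Bases and rationality

A *$p$-dimensional basis* $B$ is a choice of $p$ of the variables $y_1,\dots,y_p,x_1,\dots,x_p$ such that setting the other, *non-basic*, variables to zero determines $q_1,\dots,q_p$ uniquely from $s_0$. The result is the *basic solution*. We write $G(B)$ for the linear map $s_0\mapsto s_p$.

**Proposition 3.** *If $y$ and $x$ are rational, their supports are eventually periodic. The converse holds if $(y,x)$ is an extreme point of the set of optimal solutions, in particular if it is the only optimal solution.*

**Proof.** The first statement is the Skolem–Mahler–Lech theorem [7]: the zero set of a real linear recurrence sequence is the union of a finite set and finitely many arithmetic progressions.

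Conversely, suppose that, apart from finitely many indices, the supports consist of $m$ progressions with difference $p$. Let $\xi(w)$ be the vector of the $m$ generating functions of the entries along these progressions, with $w=z^p$. Sorting the constraint by residues modulo $p$ gives $M(w)\xi(w)=\gamma(w)$, where the matrix $M$ and the vector $\gamma$ are polynomial.

If $M$ has rank $m$ over $\mathbb R(w)$, then $\xi$ is rational. Otherwise $M$ has a non-zero polynomial null vector. This is a finitely supported solution $h$ of the homogeneous constraint, lying within the support of $(y,x)$. The cost of $(y,x)+th$ is affine in $t$ near $0$, hence constant by optimality. This contradicts extremality. $\square$

### 4.2. Invariant bases

**Definition 1** (Hill [5]). A basis $B$ of dimension $p\ge2l$ is *invariant* if $G(B)v=\lambda v$ for some $v\ne0$ and $\lambda\in[0,1)$, and $B$ is an optimal basis for $\mathcal P_{\rm per}(Ev;p)$. The state $v$ is then *dual-periodic*. It is *attracting* if $\lambda$ exceeds the modulus of every other eigenvalue of $G(B)$.

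If $G(B)v=\lambda v$ and $b=Ev$, the basic solution from $v$ satisfies $\hat d\hat y+\hat n\hat x=(1-\lambda z^p)\hat b$. Consequently
$$
(y,x)/(1-\lambda)\ \text{ is feasible for }\mathcal P_{\rm per}(b;p)\text{ and is supported on }B. \tag{6}
$$

**Proposition 4.** *Let $B$ have dimension $p\ge2l$, and let $G(B)v=\lambda v$ with $v\ne0$ and $0<\lambda<1$. Suppose that repeating $B$ from $v$ is optimal, and that no non-zero $p$-periodic $q$ makes all non-basic variables vanish. Then $B$ is invariant and $v$ is dual-periodic.*

**Proof.** The signs of the optimal solution have period $p$. The dual feasible pairs aligned with it therefore form a non-empty convex set which is compact in the product topology and is mapped into itself by the shift through $p$ places. Any limit point of the averages of the shifts of one such pair is $p$-periodic. So the solution (6) is optimal.

By the Bezout identity used in Proposition 1, every periodic solution of the homogeneous constraint comes from a periodic $q$. The last hypothesis thus says that $B$ is a basis for $\mathcal P_{\rm per}$. $\square$

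### 4.3. Invariant families

A *window* is a list of $l$ consecutive pairs $(y_k^*,x_k^*)\in[-1,1]^2$.

**Definition 2.** An *invariant family* is a finite directed graph in which each vertex $i$ carries a basis $B_i$ of dimension $p_i\ge1$, a cone $C_i\subset\mathbb R^l$ and a non-empty closed set $K_i$ of windows, subject to two conditions.

(F1) $G(B_i)C_i\subset\bigcup_{i\to j}C_j$.

(F2) For each edge $i\to j$ and each window in $K_j$, there is a block of $p_i$ pairs in $[-1,1]^2$ which is aligned with the basic solution for $B_i$ from every state in $C_i$. This block followed by the window satisfies (4) for $k=1,\dots,p_i$, and its first $l$ pairs form a window in $K_i$.

The family is *strict* if, for some $\delta>0$, the blocks can be chosen so that the dual entries belonging to non-basic variables have modulus at most $1-\delta$.

Thus primal states travel forwards through the graph and dual windows travel backwards. Neither is required to repeat.

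## 5. Primal optimal solutions and aperiodic bases

Given $s\in C_{i_0}$, condition (F1) provides a path $i_0\to i_1\to\cdots$ such that the state reached by applying $B_{i_0},\dots,B_{i_{m-1}}$ lies in $C_{i_m}$ for every $m$. We call the resulting sequence $q$ a *concatenation from* $s$.

**Theorem 5.** *For any plant and any invariant family, every bounded concatenation from a state $s\in C_{i_0}$ is optimal, and there is an optimal dual solution whose first window lies in $K_{i_0}$. If the family is strict, the concatenation is the only optimal solution, and it is rational if and only if the supports of $y$ and $x$ are eventually periodic.*

**Proof.** Fix $m$, take any window in $K_{i_m}$, and apply (F2) backwards along the path. On the first $m$ blocks this gives dual entries in $[-1,1]$ which satisfy (4) and are aligned with the concatenation. Their first window lies in $K_{i_0}$. A diagonal subsequence converges entrywise, as $m\to\infty$, to an aligned dual feasible pair. Proposition 2 gives optimality.

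In the strict case the non-basic entries of this dual pair have modulus at most $1-\delta$. Every optimal solution is aligned with the pair, so its non-basic variables vanish. It therefore agrees with the concatenation, block by block. Proposition 3 gives the last statement. $\square$

To recover [5, Theorem 6], take one vertex with a loop, carrying an invariant basis and the ray $C=\{tv:t\ge0\}$. Let $K$ consist of the first window of any optimal solution of the periodic dual problem. Then (F2) follows from (6), and the proof above returns the periodic extension of that dual solution.

### 5.1. An open set of plants with non-rational solutions

Our reference plant is
$$
\hat n=512+2z-8z^2,\qquad \hat d=-256+543z-64z^2. \tag{7}
$$
A plant of order $l\ge2$ is *$\varepsilon$-close* to (7) if each coefficient differs from the corresponding one in (7) by less than $\varepsilon$, missing coefficients being zero. Put
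$$
\rho_k=256\,q_k/q_{k-1},\qquad I=[30.99,\,32.05].
$$
Let $C$ be the cone of states with positive entries whose $l-1$ successive ratios $\rho_k$ lie in $I$. It is convex and has non-empty interior.

**Theorem 6.** *For each $l\ge2$ there is $\varepsilon>0$ such that every plant of order $l$ which is $\varepsilon$-close to (7) has the following properties.*

*(a) For every $s\in C$ the optimal solution is unique, and is given by*
$$
q_k=\max\{\alpha(s_{k-1}),\,\beta(s_{k-1})\}. \tag{8}
$$

*(b) The states in $C$ with a rational optimal solution lie in a countable union of hyperplanes.*

*(c) For every $m\ge l$ there are at least $2^m$ invariant bases of dimension $2m$.*

**Proof.** Let $Y$ and $X$ be the one-dimensional bases which set $y_k=0$ and $x_k=0$, respectively. For (7) they act on ratios by
$$
g_Y(\rho)=\frac{1024}{\rho}-1,\qquad g_X(\rho)=543-\frac{16384}{\rho}.
$$
The first map decreases, the second increases, and $g_Y(32)=g_X(32)=31$. For an $\varepsilon$-close plant, a step with basis $w\in\{Y,X\}$ gives
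$$
\rho_k=g_w(\rho_{k-1})+e_w(\rho_{k-1},\dots,\rho_{k-l+1}), \tag{9}
$$
where $e_w\to0$ in $C^1(I^{l-1})$ as $\varepsilon\to0$. We shall decrease $\varepsilon$ finitely many times.

(a) Take vertices $Y,X$, edges $Y\to Y$, $Y\to X$, $X\to Y$, and cones
$$
C_Y=C\cap\{\alpha\ge\beta\},\qquad C_X=C\cap\{\beta\ge\alpha\}.
$$
The map $\max(g_Y,g_X)$ sends $I$ into $[31,32.043]$, which is interior to $I$. Also $g_X<31.8$ on $I$. Hence (F1) holds for small $\varepsilon$. The concatenations are given by (8), they decay geometrically, and they have $y_k,x_k\ge0$.

Put $\kappa=-n_0/d_0$, $\mu_k=\kappa(1-y_k^*)$ and $\nu_k=1-x_k^*$. Dual feasibility becomes $0\le\mu_k\le2\kappa$, $0\le\nu_k\le2$ and
$$
\mu_k+\nu_k=M_k:=\Gamma+\sum_{j=1}^l(\alpha_j\mu_{k+j}+\beta_j\nu_{k+j}), \tag{10}
$$
where $\Gamma=\kappa(1-\sum\alpha_j)+1-\sum\beta_j$. For (7),
$$
\kappa=2,\quad\Gamma=\tfrac{283}{256},\quad\alpha_1=-\tfrac1{256},\quad\alpha_2=\tfrac1{64},\quad\beta_1=\tfrac{543}{256},\quad\beta_2=-\tfrac14.
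$$
Among the windows $(\mu_j,\nu_j)_{j=1}^l$ with $0\le\mu_j\le3.8$ and $0\le\nu_j\le1.2$, define
$$
K_Y=\{\nu_1=0\},\qquad K_X=\{\mu_1=0,\ \nu_1\ge0.75,\ \nu_2=0\}.
$$
For (7), if the window following time $k$ lies in $K_Y$, then
$$
0.79<\Gamma-\tfrac{3.8}{256}-\tfrac{1.2}4\le M_k\le\Gamma+\tfrac{3.8}{64}<1.17.
$$
If it lies in $K_X$, then
$$
2.69<\Gamma+0.75\beta_1\le M_k\le\Gamma+1.2\beta_1+\tfrac{3.8}{64}<3.72.
$$
For small $\varepsilon$ we therefore have $2\kappa>3.9$ and
$$
0.75<M_k<1.2\ \text{ on }K_Y,\qquad 2.6<M_k<3.8\ \text{ on }K_X. \tag{11}
$$
Choose $(\mu_k,\nu_k)=(M_k,0)$ at vertex $Y$ and $(0,M_k)$ at vertex $X$. The dual entry of the basic variable is then $1$, which gives alignment. Since $X\to X$ is not an edge, (11) shows that the new window lies in $K_Y$ or $K_X$, respectively, and that the non-basic dual entry has modulus at most $0.95$. The family is strict, and Theorem 5 applies.

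(b) On $I$ we have
$$
\Big|\frac{d\log g_Y}{d\log\rho}\Big|=\frac{1024}{1024-\rho}>1.031,\qquad \frac{d\log g_X}{d\log\rho}=\frac{16384}{543\rho-16384}>16. \tag{12}
$$
Say that $s\in C$ *follows* an infinite word $w$ in $Y,X$ if the basis $w_k$ attains the maximum in (8) for every $k$. For two states following the same word, put $\delta_k=|\log\rho_k-\log\tilde\rho_k|$. By (9) and (12), for small $\varepsilon$,
$$
\delta_k\ge1.03\,\delta_{k-1}-0.01\max_{1\le j<l}\delta_{k-j}.
$$
If the two states differ only in $q_0$, induction gives $\delta_k\ge1.02\,\delta_{k-1}$ for all $k\ge1$, with $\delta_0>0$. This is impossible because the ratios stay in $I$.

The states following a given word form a convex cone, being defined by linear inequalities. We have just shown that this cone has empty interior, so it lies in a hyperplane. If the optimal solution is rational, put $w_k=Y$ when $y_k=0$ and $w_k=X$ otherwise. This word is eventually periodic by Proposition 3, and there are only countably many such words.

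(c) Put
$$
R=[31.0002,\,31.51],\quad R_Y=[31.4979,\,31.9999],\quad R_X=[32.00001,\,32.032].
$$
Evaluating $g_Y^{-1}(\rho)=1024/(\rho+1)$ and $g_X^{-1}(\rho)=16384/(543-\rho)$ at the endpoints gives
$$
g_Y^{-1}(R)\subset\operatorname{int}R_Y,\quad g_X^{-1}(R)\subset\operatorname{int}R_X,\quad g_Y^{-1}(R_Y\cup R_X)\subset\operatorname{int}R.
$$
Take any of the $2^m$ words made of $m$ blocks $YY$ or $YX$, and extend it periodically. Consider the box of $2m$-periodic sequences with $\rho_k\in R$ for even $k$ and $\rho_k\in R_{w_{k+1}}$ for odd $k$. Write (9) as $\rho_{k-1}=g_{w_k}^{-1}(\rho_k-e_{w_k})$. For small $\varepsilon$, independently of the word, the right-hand sides map the box into itself. Brouwer's theorem gives a periodic solution of (9).

The intervals $R$ and $R_Y$ lie to the left of $32$, and $R_X$ lies to the right. So for small $\varepsilon$ this solution obeys (8) and is optimal. Its initial state is an eigenvector of $G(B)$, where $B=w_1\cdots w_{2m}$, with eigenvalue $\prod_{k=1}^{2m}(\rho_k/256)\in(0,1)$.

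Finally, suppose a periodic $q$ makes the non-basic variables vanish. At a $Y$ step, $|q_k|\le0.03\|q\|_\infty$. An $X$ step follows a $Y$ step, so there $|q_k|\le(2.2\cdot0.03+0.3)\|q\|_\infty$. Hence $q=0$, and Proposition 4 applies. $\square$

### 5.2. Second-order plants

Every second-order problem is solved by iterating a map with finitely many linear pieces. This is an elementary consequence of (3) and a median formula of the kind given by Li and Osher [8], and we claim no priority for it.

Put $W(r)=V(1,r)$ and $L_\pm=|n_0|\pm|d_0|$. For real $L$, choose $t(L)\in[-\infty,\infty]$ so that $W(r)-Lr$ is non-increasing to the left of $t(L)$ and non-decreasing to the right. If $n_0=0$ put $\alpha=\beta$, and if $d_0=0$ put $\beta=\alpha$.

**Proposition 7.** *Let $l=2$. For $q_0>0$ an optimal step is*
$$
q_1=\operatorname{med}\{\alpha(s),\ \beta(s),\ t(-L_+)q_0,\ t(\pm L_-)q_0,\ t(L_+)q_0\},
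$$
*with the upper sign if $\alpha(s)>\beta(s)$ and the lower sign otherwise. The rule extends to $q_0<0$ as an odd function, and to the line $q_0=0$ as a linear one.*

**Proof.** By homogeneity take $q_0=1$, and suppose $\alpha\le\beta$. Up to additive constants, the convex function minimised in (3) equals $W(r)-Lr$, with $L=L_+,-L_-,-L_+$ on $(-\infty,\alpha]$, $[\alpha,\beta]$, $[\beta,\infty)$ respectively. We have $t(L_+)\ge t(-L_-)\ge t(-L_+)$. If one of these three points lies in its own interval, it is a minimiser. Otherwise $\alpha$ is a minimiser if $t(-L_-)<\alpha$, and $\beta$ is one if $t(-L_-)>\beta$. In each case this is the stated median. The case $\alpha>\beta$ is symmetric, and the extensions follow from homogeneity. $\square$

Near (7) the map can be found explicitly. Let $f_Y,f_X$ be the maps which $Y,X$ induce on ratios. Each is affine in $1/\rho$. Define $c,c_+,c_-$ by
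$$
f_Y(c)=f_X(c),\qquad f_X(c_+)=c,\qquad f_Y(c_-)=c_+,
$$
and put
$$
f(\rho)=\begin{cases}c_+,&0<\rho<c_-,\\ f_Y(\rho),&c_-\le\rho\le c,\\ f_X(\rho),&c\le\rho\le c_+,\\ c,&\rho>c_+,\ \rho=\infty\ \text{ or }\ \rho<0.\end{cases}
$$

**Theorem 8.** *There is $\varepsilon>0$ such that the following hold for second-order plants which are $\varepsilon$-close to (7).*

*(a) Every initial state has a unique optimal solution. If $q_0=0$ it has $q_k=0$ for all $k\ge1$. Otherwise it is given by $\rho_k=f(\rho_{k-1})$.*

*(b) Every orbit of $f$ enters the invariant interval $J=[f(c),f^2(c)]$ within two steps. The map is chaotic on $J$: every non-degenerate subinterval is mapped onto $J$ by some iterate, and the ratios of dual-periodic states are dense in $J$.*

*(c) For almost every such plant, and for (7) itself, the initial states with a rational optimal solution lie on countably many lines.*

*(d) For (7), if $\hat b$ has rational coefficients and is not a multiple of $256-31z$, then the optimal solution of $\mathcal P(b)$ is not rational.*

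The proof is given in Appendix A.

### 5.3. Plants without rational solutions

**Theorem 9.** *There is a plant of order $l$ for which no non-zero initial state has a rational optimal solution if and only if $l$ is even.*

**Proof.** Let $l$ be odd, and put $s(\lambda)=(1,\lambda,\dots,\lambda^{l-1})$ for real $\lambda$. The minimisers in (3) from $s(\lambda)$ form a non-empty compact interval $\Phi(\lambda)$, and $\Phi$ has closed graph. Since $V$ is a norm and does not increase at an optimal step, $\Phi(\lambda)=O(1+|\lambda|^{l-1})$.

The sets $\{\lambda:\min\Phi(\lambda)\le\lambda^l\}$ and $\{\lambda:\max\Phi(\lambda)\ge\lambda^l\}$ are thus closed and non-empty, and they cover $\mathbb R$. They must intersect, so $\lambda^l\in\Phi(\lambda)$ for some $\lambda$. The step $s(\lambda)\mapsto\lambda s(\lambda)$ is optimal, and repeating it gives a geometric optimal solution.

For $l=2$, Appendix B shows that
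$$
\hat n=\kappa\Big(1+\frac z4+\frac{z^2}{16}\Big),\qquad\hat d=-\Big(1-\frac z4+\frac{z^2}{16}\Big) \tag{13}
$$
has the required property for uncountably many $\kappa>0$. For $l=2m$, replace $z$ by $z^m$. The problem splits into $m$ independent copies, one for each residue class of times, and at least one copy has a non-zero initial state. A rational solution would restrict to a rational solution of that copy. $\square$

Such a plant has no dual-periodic initial state. For $l=1$ the first part of the proof covers every state. Hence two is the least order at which a rational optimal solution can fail to exist.

### 5.4. Examples

Take the plant (7) and $\hat b=1$. Then $s=(256,31)/278528$, and the optimal ratios begin
$$
31,\qquad \tfrac{993}{31}\approx32.0323,\qquad 32-\tfrac{481}{993}\approx31.5156.
$$
By Theorem 8(d) the solution is not rational. This would be hard to detect numerically. The third ratio is close to the fixed point $31.5039\ldots$ of $g_Y$, whose multiplier is only $-1.0317\ldots$. The word therefore begins with $YX$ followed by a long run of $Y$, during which the signals shrink by a factor of about $8$ at each step.

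The computations reported in [5] never produced more than one attracting dual-periodic state. There can be two with different directions. Take
$$
\hat n=(1-z/2)(1+z/3)^2,\qquad\hat d(z)=\hat n(-z).
$$
The sequence $q_k=2^{-k}$ has $y_k=0$ and $x_k<0$, and is aligned with the constant dual feasible pair $(-3/4,-1)$. By Proposition 4 the basis $y_1=\dots=y_6=0$ is invariant. The eigenvalues of its transition matrix are $2^{-6},3^{-6},3^{-6}$, so the state is attracting. By symmetry $q_k=(-2)^{-k}$, with $x=0$, gives a second attracting state.

## 6. Conclusions

Concatenating several bases gives exact solutions where no periodic construction can. For an open set of plants of each order $l\ge2$, these solutions are non-rational at almost every state of a full-dimensional cone. For an open set of second-order plants they are generated, from all initial states, by an explicit chaotic map with four branches. An exact description of optimal signals should therefore be sought in a nonlinear feedback law rather than in a rational transform. We do not claim that every plant has an invariant family, and we have not determined whether the particular third-order example of [5] has infinitely many invariant bases.

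## Appendix A. Proof of Theorem 8

For (7), the numbers
$$
c_-<f(c)<\rho_Y<f^3(c)<c<f^2(c)<c_+ \tag{A.1}
$$
are approximately $30.972$, $31$, $31.504$, $31.516$, $32$, $32.032$, $32.063$. Here $\rho_Y$ is the positive fixed point of $f_Y$. For small $\varepsilon$ these inequalities persist, and $J\subset I$.

**(a)** The zero state is trivial. By symmetry assume $q_0>0$, or $q_0=0>q_{-1}$.

*Case 1: $\rho_0\in[c_-,c_+]$.* We have $f_Y([c_-,c])=[f(c),c_+]$ and $f_X([c,c_+])=[f(c),c]$. So the positive cones over $[c_-,c]$ and $[c,c_+]$, with the graph and windows of Theorem 6, form a strict invariant family. Theorem 5 applies.

*Case 2: $\rho_0>c_+$, $\rho_0=\infty$ or $\rho_0<0$.* Here $f_Y(\rho_0)<c<f_X(\rho_0)$. The proposed solution has $y_1>0>x_1$, $y_2=x_2=0$ and $\rho_2=f(c)$. From time $3$ onwards use the dual solution of Case 1, whose first window lies in $K_Y$. Then $0.75<M_2<1.2$. Put
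$$
(\mu_2,\nu_2)=((1-\theta)M_2,\ \theta M_2),\qquad0\le\theta\le1,
$$
and write $m(\theta)$ for the resulting value of $M_1$, which is affine in $\theta$.

The window at times $2,3$ lies in $K_Y$ for $\theta=0$ and in $K_X$ for $\theta=1$. By (11), $0.75<m(0)<1.2$ and $m(1)>2.6$. So $m(\theta_1)=2$ for some $\theta_1\in(0,1)$. Taking $\theta=\theta_1$ and $(\mu_1,\nu_1)=(0,2)$ gives an aligned dual feasible pair.

Both dual entries at time $2$ have modulus less than one. Every optimal solution therefore has $y_2=x_2=0$, which determines $q_1$ and $q_2$. Strictness determines the later terms. If $q_0=0>q_{-1}$, the proposed solution again has $y_1>0>x_1$, and all its later entries vanish. The same dual pair proves its optimality and uniqueness.

*Case 3: $0<\rho_0<c_-$.* Now $y_1<0<x_1$, $x_2=0<y_2$ and $y_3=x_3=0$. Delay the construction of Case 2 by one step, allow $\theta\in[0,\theta_1]$, and set $(\mu_2,\nu_2)=(0,m(\theta))$. At $\theta=0$ the window at times $2,3$ lies in $K_X$, so $M_1<3.8<2\kappa$. At $\theta=\theta_1$, for small $\varepsilon$,
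$$
M_1\ge\Gamma+2\beta_1+1.2\beta_2>5>2\kappa.
$$
Choose $\theta\in(0,\theta_1)$ with $M_1=2\kappa$, and put $(\mu_1,\nu_1)=(2\kappa,0)$. The dual pair is feasible and aligned. It forces $x_2=y_3=x_3=0$, which determines $q_1,q_2,q_3$. Uniqueness follows as before.

**(b)** The map $f$ takes values in $[f(c),c_+]$, it maps that interval into $J$, and $f(J)=J$.

Measure lengths in the coordinate $\log\rho$. By (12), for small $\varepsilon$, the two branches on $J$ expand by factors of at least $1.03$ and $15$. Let $H\subset J$ be a non-degenerate interval and put $H_j=f^j(H)$. If $c\notin H_j$ then $|H_{j+1}|\ge1.03|H_j|$. If $c\in H_j$ then
$$
|H_{j+1}|\ge\frac{1.03\cdot15}{1.03+15}|H_j|>0.96|H_j|.
$$
Lengths are bounded and $0.96\cdot1.03^2>1$. Hence there is $j$ with $c\in H_j$ and $c\in H_{j+1}\cup H_{j+2}$.

If $c\in H_{j+1}$, then $H_{j+1}\supset[f(c),c]$ and $H_{j+2}=J$. If $c\in H_{j+2}$, then $H_{j+3}\supset[f(c),f^3(c)]$. By (A.1) this contains a small interval $U$ centred at $\rho_Y$, and $f(U)\supset U$. The intervals $f^i(U)$ increase, and by expansion one of them contains $c$. Two steps later they contain both endpoints of $J$. In either case some iterate maps $H$ onto $J$.

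In particular, each closed non-degenerate $H$ is covered by one of its own images, so it contains a periodic point. Such a point follows a periodic word without $XX$. Proposition 4 and the last paragraph of the proof of Theorem 6 show that it is the ratio of a dual-periodic state.

**(c) and (d)** By the proof of Theorem 6(b), at most one point of $J$ follows a given word. So a rational solution with $q_0\ne0$ has an eventually periodic $f$-orbit. Only countably many points of $J$, and hence of $[c_-,c_+]$, have such orbits. Every orbit starting outside $[c_-,c_+]$ passes through $c$. Thus the conclusion of (c) holds whenever $c$ is not eventually periodic.

Along any fixed word, the iterates of $c$ under $f_Y,f_X$ are rational functions of the plant coefficients. No two of these functions are identical. To see this, evaluate them at
$$
f_Y(\rho)=1+4/\rho,\qquad f_X(\rho)=3+2/\rho,\qquad c=1.
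$$
The iterates are $Q_k/Q_{k-1}$, where $Q_{-1}=Q_0=1$ and $Q_k$ is either $Q_{k-1}+4Q_{k-2}$ or $3Q_{k-1}+2Q_{k-2}$. The integers $Q_0,Q_1,\dots$ are odd and increasing, and consecutive ones are coprime. So the ratios are distinct. Therefore $c$ is eventually periodic only on a countable union of proper algebraic sets of plants.

For (7), the map $f$ preserves rational numbers and $c=32$. Also $E$ has rational entries, and the line $q_0=0$ corresponds to the multiples of $64\hat n-8\hat d=136(256-31z)$. It remains to show that $f$ has no rational periodic point.

On vectors $(1,\rho)^T$ the two branches act projectively by
$$
\begin{pmatrix}0&1\\1024&-1\end{pmatrix},\qquad\begin{pmatrix}0&1\\-16384&543\end{pmatrix}.
$$
A rational point of period $p$ would give a product of $p$ such matrices with a rational eigenvector, and hence with integer eigenvalues $\Lambda=\rho_1\cdots\rho_p$ and $\Lambda'$. Both matrices reduce modulo $2$ to the same idempotent of trace one, so $\Lambda+\Lambda'$ is odd. Since $|\Lambda\Lambda'|$ is a power of $2$, one eigenvalue must be $\pm1$. But $\Lambda\ge31^p$ and $|\Lambda'|\ge(1024/33)^p$, a contradiction. $\square$

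## Appendix B. Proof of Theorem 9 for $l=2$

Throughout, the plant is (13) and initial states are non-zero.

*Step 1. The dual determines the signs of $q$.* By (4), $|\kappa y_k^*+x_k^*|\le\frac5{16}(\kappa+1)$, so $(y_k^*,x_k^*)\ne\pm(1,1)$. Every optimal solution therefore has $y_kx_k\le0$, that is,
$$
|q_k+q_{k-2}/16|\le|q_{k-1}|/4. \tag{B.1}
$$
It follows that $q$ decays exponentially, uniformly in $\kappa$. It also follows that the state never vanishes, and that a zero $q_k$ with $k\ge0$ lies between entries of opposite signs.

Next, $y_k/\kappa-x_k=q_{k-1}/2$. If $q_{k-1}>0$, then $y_k^*=1$ or $x_k^*=-1$, and in either case $y_k^*>x_k^*$. The reverse inequality holds if $q_{k-1}<0$. Hence
$$
q_k\tilde q_k\ge0\quad(k\ge0)\qquad\text{if }q,\tilde q\text{ are aligned with the same dual pair.} \tag{B.2}
$$
The numbers of sign changes of two such sequences up to any given time differ by at most two.

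*Step 2. A rotation number.* Put $r_k=q_k/q_{k-1}$, $h(r)=-1/(16r)$ and $\psi(r)=W(r)+(\kappa-1)r$. By (3) and (B.1), when $q_{k-1}\ne0$ the optimal values of $r_k$ are the minimisers of the convex function $\psi$ on
$$
[h(r_{k-1})-\tfrac14,\ h(r_{k-1})+\tfrac14]. \tag{B.3}
$$
The left endpoint corresponds to $y_k=0$ and the right endpoint to $x_k=0$. Thus, with $t=t(1-\kappa)$, the map
$$
F_t(r)=\operatorname{med}\{h(r)-\tfrac14,\ h(r)+\tfrac14,\ t\},\qquad F_t(0)=\infty,
$$
generates an optimal solution from every state.

The map $F_t$ is a continuous non-decreasing map of degree one of the circle $\mathbb R\cup\{\infty\}$, and it depends continuously on $t\in[-\infty,\infty]$. Such a map has a rotation number, which is the same for all orbits and is continuous in the map [1, Section 3.7]. Only $0$ is mapped to $\infty$, so the rotation number is the frequency of visits to the arc $[0,\infty)=[0,F_t(0))$. This is one minus the frequency of sign changes of $q$. By (B.2), all optimal solutions, from all initial states, have the same frequency $\omega(\kappa)$ of sign changes.

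*Step 3. The range of $\omega$.* Let $\kappa_j\to\kappa>0$, and pass to a subsequence along which the corresponding $t_j$ converge to some $t'$. By (B.1), the trajectories from a fixed state converge in $l_1$ to the one generated by $F_{t'}$. That trajectory is therefore optimal for $\kappa$. Continuity of the rotation number shows that $\omega$ is continuous.

For large $\kappa$, the series $\hat d/\hat n$ has $l_1$-norm less than one. Since $\hat x=\hat b/\hat n-(\hat d/\hat n)\hat y$, it is then optimal to take $y=0$. In that case $4^kq_k$ is a sinusoid of angular frequency $2\pi/3$, and $\omega=2/3$. Likewise $x=0$ is optimal for small $\kappa$, and $\omega=1/3$. So $\omega(\kappa)$ is irrational for uncountably many $\kappa$. Fix such a value, and let $q$ be any optimal solution.

*Step 4. Eventually only the endpoints of (B.3) are used.* There is at most one $k\ge0$ with $q_k=0$. Otherwise two states would be proportional. Repeating the segment between them, suitably scaled, would give by (3) an optimal solution with periodic signs, and $\omega$ would be rational.

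Let $T$ be the interval, possibly empty, on which $\psi$ attains its minimum over $\mathbb R$. Suppose $r_k,r_{k'}\in T$ with $k<k'$. Since $W$ is affine on $T$, the norm $V$ is additive on the vectors $(1,r_k)$ and $(1,r_{k'})$. A dual pair which is optimal for their sum is thus optimal for each. By (B.2),
$$
q_{k-1}q_{k'-1}\,q_{k+j}q_{k'+j}\ge0\qquad(j\ge0).
$$
The signs of $q$ are then eventually periodic, which is again impossible. A minimiser in the interior of (B.3) belongs to $T$. Hence, for all large $k$, exactly one of $y_k,x_k$ is zero.

*Step 5. The solution is not rational.* Suppose it is. By Proposition 3 the choice of endpoint is eventually periodic. Let $G$ be the invertible transition matrix over one period. If some power of $G$ had positive eigenvalues, the signs of $q$ would be eventually periodic. So $G$ has non-real eigenvalues whose argument is an irrational multiple of $\pi$. The ratios $r_k$ in each residue class of times are therefore dense in $\mathbb R$.

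If the left endpoint of (B.3) is optimal, then $\psi$ is non-decreasing on $[r_k,\infty)$. If this occurs in the periodic word, density makes $\psi$ non-decreasing on $\mathbb R$. Similarly, an occurrence of the right endpoint makes $\psi$ non-increasing. Both cannot occur, because $\psi(r)+\psi(-r)=W(r)+W(-r)\to\infty$. So eventually $y=0$, or eventually $x=0$. Then $\omega$ is $2/3$ or $1/3$, a contradiction. $\square$
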